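# Credal Learning from Lower Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal set of data-generating distributions is often reported only through its lower probability. The distributions compatible with that report form the core, which can be strictly larger than the credal set. We ask which generalization guarantees survive this enlargement, and determine the worst case up to universal constants. For the zero-one loss, suppose that the Rademacher complexity decays at rate $r$ throughout the credal set. Then empirical risk minimization has excess risk $O(\mathbb E\,r(ne^{-g^2}))$ throughout the core, where $g$ is standard normal. For every rate, there is an example in which no learner does better. Thus the rates $n^{-\alpha}$ with $\alpha<1/2$ are preserved, while $n^{-1/2}$ becomes $\sqrt{\log n/n}$. We also obtain sharp answers for credal sets with $N$ extreme points and for general bounded losses.

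## 1 Introduction

A learner observes $n$ independent points $z_i=(x_i,y_i)$ of $\Omega=\mathcal X\times\mathcal Y$ and selects a hypothesis from a class $\mathcal H$. Given a loss $l$ with values in $[0,1]$, the risk of $h$ under $P$ is $L_P(h)=\mathbb E_P\,l(z,h)$. An empirical risk minimizer (ERM) $\hat h$ minimizes the average loss on the sample. Its excess risk is controlled by the Rademacher complexity of the loss class $\mathcal A=\{l(\cdot,h):h\in\mathcal H\}$,
$$R_{n,P}=\mathbb E\sup_{f\in\mathcal A}\frac1n\sum_{i=1}^n\sigma_if(z_i),$$
where $z_i\sim P$ and the $\sigma_i$ are independent uniform signs.

Caprio, Sultana, Elia and Cuzzolin [7] proposed making such guarantees uniform over a *credal set* $\mathcal P$, a closed convex set of distributions elicited from several training sets. Some of their constructions take a convex hull of likelihoods. Others specify a lower probability and take its *core*, the set of all distributions that respect it on every event. They observe that the core is the largest credal set with a given lower probability.

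This raises a question. *If a class generalizes over a credal set, does it generalize over the core, and at what rate?* Passing to the core leaves the worst-case zero-one risk of each fixed hypothesis unchanged. Generalization, however, depends on the law of a whole sample. An element of the core can lie at a constant total variation distance from $\mathcal P$, so its large samples can be easy to distinguish from those of every $P\in\mathcal P$.

**Contributions.** We show that uniform convergence over a credal set depends only on its lower probability. We then determine the worst-case deterioration of the rate (i) for the zero-one loss, (ii) for finitely generated credal sets, and (iii) for arbitrary bounded losses. The upper bounds make no assumption on the VC dimension. The lower bounds hold against all learners.

**Paper outline.** Section 2 discusses earlier work. Section 3 compares a credal set with its core, and Section 4 states the generalization bounds. Section 5 concludes. All proofs are in Appendix A.

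## 2 Related Work

Lower probabilities do not determine credal sets [20]. Amarante and Maccheroni [2] show that events do separate disjoint credal sets under a Lyapunov condition. This gives equality with the core for the hull of finitely many nonatomic measures. Škulj [14] bounds the error of finite approximations to lower previsions, and Chau et al. [8] compare capacities through Choquet integrals. These works do not treat learning rates.

The bounds of [7], and their refinement by Venkatesh et al. [18], transfer risk between two members of a credal set at the price of its total variation diameter. That price does not decrease with $n$. Learning under a prescribed family of distributions is studied in [3, 9, 11]. We know of no earlier result, even a qualitative one, that transfers uniform convergence from a general credal set to its core.

Several ideas in our proofs come from elsewhere. Giné and Zinn [10] and Talagrand [15] relate empirical processes under one fixed law to the sets shattered by a sample. Lemma A.2 is a container argument, close in spirit to the hard-core construction of Campos and Samotij [6]. The potential in Lemma A.5 adapts the method of Alon et al. [1] for disambiguating partial concepts. Poissonization and the multiplier argument in Lemma A.6 are classical [16]. The extremal distribution in Proposition 3.1 also appears in minimax-regret pricing [4].

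## 3 Credal Sets and Their Cores

Throughout, $\mathcal P$ is nonempty, convex and closed in total variation. We take $\mathcal H$ countable to avoid measurability issues. The letters $c,C$ denote positive universal constants whose values may change. Put
$$\underline P(A)=\inf_{P\in\mathcal P}P(A),\qquad \overline P(A)=\sup_{P\in\mathcal P}P(A).$$
The core $\mathcal M(\underline P)$ consists of the probability measures $Q$ with $Q(A)\ge\underline P(A)$ for all events $A$. Equivalently, $Q(A)\le\overline P(A)$ for all $A$.

### 3.1 Distance from the Core

**Numerical example.** On three points, let $\mathcal P$ be the hull of $P_1=(\frac14,0,\frac34)$ and $P_2=(0,\frac12,\frac12)$. Checking the six nontrivial events shows that $Q=(\frac14,\frac14,\frac12)$ is in the core. The function $(1,\frac12,0)$ has mean $\frac14$ throughout $\mathcal P$ and mean $\frac38$ under $Q$, so $Q\notin\mathcal P$. The separation persists after $\epsilon$-contamination with $\epsilon<\frac16$. Hence the identification of hull and core in [7, Section 3.1.1] does not hold in general.

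Write $Q|_B=Q(\cdot\cap B)$, and let $|\nu|$ denote the total mass of a measure $\nu$.

**Proposition 3.1.** *Let $\Omega$ be finite, $Q\in\mathcal M(\underline P)$, $B\subseteq\Omega$ and $M>0$. There are $P\in\mathcal P$ and a measure $\nu$ such that*
$$Q|_B\le MP+\nu,\qquad |\nu|\le e^{-M}Q(B).$$
*In particular, $Q$ is within total variation distance $1/e$ of $\mathcal P$. The constant $1/e$ is optimal.*

### 3.2 Rates over a Credal Set

A *rate* is a nonincreasing function $r:(0,\infty)\to(0,1]$ such that $r=1$ on $(0,1]$ and $\sqrt t\,r(t)$ is nondecreasing. Examples are $\min\{1,(d/t)^\alpha\}$ with $d\ge1$ and $0<\alpha\le\frac12$. We say that $(\mathcal P,\mathcal H)$ *has rate $r$* if
$$R_{m,P}\le r(m)\qquad\text{for all }m\ge1\text{ and }P\in\mathcal P.$$

Contrary to the identity stated after Theorem 4.9 of [7], it is not enough to check the extreme points. Take all binary classifiers on $n$ inputs, and all distributions. The extreme points are point masses, for which $R_{n,P}\le1/(2\sqrt n)$. A uniform input distribution has $R_{n,P}\ge1/(2e)$, because each input occurs exactly once with probability at least $1/e$.

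## 4 Generalization Bounds over the Core

The loss is zero-one until Section 4.4. For a family $\mathcal Q$ of distributions, define the minimax excess risk
$$\mathcal E_n(\mathcal Q)=\inf_{\tilde h}\sup_{Q\in\mathcal Q}\mathbb E\Big[L_Q(\tilde h)-\inf_{h\in\mathcal H}L_Q(h)\Big].$$
The learner $\tilde h$ sees $n$ i.i.d. draws from $Q$, and may be randomized or improper.

### 4.1 Realizability

Let $\Delta_n$ be the number of distinct restrictions of $\mathcal A$ to the sample.

**Theorem 4.1.** *Let $(\mathcal P,\mathcal H)$ have rate $r$, and draw the sample from $Q\in\mathcal M(\underline P)$. Then $\log\mathbb E\Delta_n\le Cn\,r(n)$. If some hypothesis has zero $Q$-risk, then for every $\delta\in(0,1)$,*
$$\mathbb P\left[L_Q(\hat h)\le C\Big(r(n)+\frac{\log(1/\delta)}n\Big)\right]\ge1-\delta.$$

Under realizability, the guarantee $r(n)$ therefore extends to the whole core.

### 4.2 No Realizability

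Without realizability, the answer is the transformed rate
$$r^\sharp(n)=\mathbb E\,r\big(ne^{-g^2}\big),\qquad g\sim\mathcal N(0,1).$$

**Theorem 4.2.** *Let $(\mathcal P,\mathcal H)$ have rate $r$, and let $Q\in\mathcal M(\underline P)$. Then $R_{n,Q}\le Cr^\sharp(n)$ for all $n$. Consequently, for a sample from $Q$ and every $\delta\in(0,1)$,*
$$\mathbb P\left[L_Q(\hat h)-\inf_hL_Q(h)\le Cr^\sharp(n)+\sqrt{\frac{2\log(2/\delta)}n}\right]\ge1-\delta.$$

**Theorem 4.3.** *For every rate $r$, there is a pair $(\mathcal P,\mathcal H)$ with rate $r$, on a countable space, such that $\mathcal E_n(\mathcal M(\underline P))\ge c\,r^\sharp(n)$ for all $n$.*

In the worst case, keeping only the lower probability thus costs as much as shrinking the sample by the random factor $e^{-g^2}$.

**Corollary 4.4.** *Every rate satisfies $r(n)\le r^\sharp(n)\le Cr(n)\sqrt{\log(e/r(n))}$. If $r(t)=\min\{1,(d/t)^\alpha\}$ and $n\ge d$, then*
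$$r^\sharp(n)\le\frac{(d/n)^\alpha}{\sqrt{1-2\alpha}}\quad\text{for }\alpha<\tfrac12,\qquad r^\sharp(n)\asymp\sqrt{\frac{d\log(en/d)}n}\quad\text{for }\alpha=\tfrac12.$$

The distribution may also change at every observation.

**Corollary 4.5.** *Let $(\mathcal P,\mathcal H)$ have rate $r$. Draw $z_i\sim Q_i\in\mathcal M(\underline P)$ independently, and put $Q=\frac1n\sum_iQ_i$. Then $\mathbb E[L_Q(\hat h)-\inf_hL_Q(h)]\le Cr^\sharp(n)$.*

### 4.3 Finitely Generated Credal Sets

When $\mathcal P$ is the hull of $N$ likelihoods, one for each training set, the cost can be smaller. For $N\ge2$ and $n\ge4$, let
$$\Gamma(N,n)=\min\{N,\ \log(N\log n),\ \log n\}.$$

**Theorem 4.6.** *Suppose that $\mathcal P$ is the hull of at most $N$ distributions and that $(\mathcal P,\mathcal H)$ has rate $r$. Then*
$$R_{n,Q}\le Cr(n)\sqrt{\Gamma(N,n)}\qquad\text{for all }Q\in\mathcal M(\underline P).$$
*For each $N$ and $n$, some such pair with rate $\min\{1,t^{-1/2}\}$ satisfies $\mathcal E_n(\mathcal M(\underline P))\ge c\sqrt{\Gamma(N,n)/n}$.*

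### 4.4 General Bounded Losses

**Theorem 4.7.** *Let the loss take values in $[0,1]$, let $(\mathcal P,\mathcal H)$ have rate $r$, and put $\lambda=\log(e/r(n))$. Then*
$$R_{n,Q}\le6\lambda\,r(\lambda n)\qquad\text{for all }Q\in\mathcal M(\underline P).$$
*For each $r$ and $n$, some classification problem with input-dependent costs has rate $r$ and satisfies $\mathcal E_n(\mathcal M(\underline P))\ge c\lambda\,r(\lambda n)$.*

Here $n^{-\alpha}$ becomes $n^{-\alpha}(\log n)^{1-\alpha}$. The preservation of slow rates in Corollary 4.4 therefore depends on the loss being binary. The qualitative conclusion holds for every bounded loss.

**Corollary 4.8.** *If two credal sets have the same lower probability, then $\sup_PR_{n,P}\to0$ over one if and only if this holds over the other.*

## 5 Conclusions

A lower probability retains enough information to decide uniform convergence. For the zero-one loss, the worst-case effect of discarding the remaining information is the map $r\mapsto r^\sharp$.

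**Limitations.** The constants are not optimized. The hypothesis concerns Rademacher complexity, and cannot be replaced by mere learnability. For example, the constant classifier $0$ is optimal on $\{P:P(y=1\mid x)\le\frac12\text{ for all }x\in\mathbb N\}$, but the core of this set contains every $Q$ with $Q(y=1)\le\frac12$.

**Future work.** It would be useful to obtain analogous results for localized complexities, and for distributions selected adaptively from the core.

## A Proofs

### A.1 Preliminaries

Write $P(\phi)=\int\phi\,dP$, $s(t)=t\,r(t)$ and $G(t)=\sqrt t\,r(t)$. Then $G$ is nondecreasing, $G(t)\ge1$ for $t\ge1$, and
$$\sqrt a\,s(t)\le s(at)\le a\,s(t)\qquad(a\ge1).\tag{1}$$

**Reduction to a finite space.** By monotone convergence, it suffices to prove the complexity bounds for finite subclasses of $\mathcal A$. For the zero-one loss, such a subclass generates a finite partition of $\Omega$. Push all measures forward to this partition and close the image of $\mathcal P$. This preserves membership in the core and any bound on the number of generators. It also preserves the rate, since $R_{m,P}$ is continuous in $P$. In the upper bounds we therefore take $\Omega$ finite and $\mathcal P$ compact.

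**Poisson samples.** A Poisson sample of intensity $\mu$ contains $\eta_z\sim\mathrm{Poisson}(\mu(z))$ copies of each $z$, independently. Give each copy an independent uniform sign, and let $\xi_z$ be the sum of the signs at $z$. Thus $\xi_z$ is the difference of two independent Poisson variables of mean $\mu(z)/2$. Define
$$\rho(\mu,\mathcal F)=\mathbb E\max_{f\in\mathcal F}\langle\xi,f\rangle,\qquad\rho(\mu)=\rho(\mu,\mathcal A).$$
By superposition and Jensen's inequality, $\rho$ is subadditive and nondecreasing in $\mu$. Moreover,
$$\rho(\mu)\le\sum_z\mathbb E|\xi_z|\le\sum_z\min\{\mu(z),\sqrt{\mu(z)}\}.\tag{2}$$
Conditioning on the sample size $K$ and using $s(K)\le(K+t)r(t)$ gives
$$\rho(tP)\le2s(t)\qquad(P\in\mathcal P).\tag{3}$$
For independent $z_i\sim Q_i$,
$$\mathbb E\max_{f\in\mathcal A}\sum_i\sigma_if(z_i)\le2\rho(Q_1+\dots+Q_n).\tag{4}$$
Indeed, a Poisson sample of intensity $Q_i$ is nonempty with probability $1-1/e>\frac12$. Keep its first point and average out everything else by Jensen's inequality.

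**Lemma A.1.** *Let $Y_1,\dots,Y_J$ be functions of $\xi$. Suppose that each is 1-Lipschitz in every coordinate, and depends only on the coordinates in some set of $\mu$-mass at most $a$. Then*
$$\mathbb E\max_jY_j\le\max_j\mathbb EY_j+C\sqrt{a\log J}+C\log J.$$

*Proof.* Let $U,U'$ be independent Poisson variables of mean $b$, and let $F$ be 1-Lipschitz. For $0<\theta\le1$, symmetrization gives
$$\mathbb Ee^{\theta(F(U)-\mathbb EF(U))}\le\mathbb E\cosh(\theta(U-U'))=e^{2b(\cosh\theta-1)}\le e^{2b\theta^2}.$$
Revealing the Poisson variables one at a time yields $\mathbb Ee^{\theta(Y_j-\mathbb EY_j)}\le e^{2a\theta^2}$. Hence $\mathbb E\max_j(Y_j-\mathbb EY_j)\le\theta^{-1}\log J+2a\theta$. Optimize over $\theta$. ∎

### A.2 Proof of Proposition 3.1

Let $\phi:\Omega\to[0,1]$ and $u=\max_{P\in\mathcal P}P(\phi)$. Markov's inequality gives $Q(\phi>x)\le\overline P(\phi>x)\le u/x$. Therefore
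$$Q|_B(\phi)\le e^{-M}Q(B)+\int_{e^{-M}}^1\frac ux\,dx=e^{-M}Q(B)+Mu.$$
By the minimax theorem, a single $P\in\mathcal P$ satisfies $Q|_B(\phi)-MP(\phi)\le e^{-M}Q(B)$ for all $\phi$. Take $\nu=(Q|_B-MP)_+$. The choice $M=1$, $B=\Omega$ gives the total variation bound.

For optimality, let $\Omega=\{0,\dots,k\}$ and let $Q$ be uniform on $\{1,\dots,k\}$. Put $\phi(0)=0$, $\phi(i)=\min\{1,k/(ei)\}$ and $\mathcal P=\{P:P(\phi)\le1/e\}$. An event containing $0$ has upper probability one. Any other event with largest element $i$ has $Q$-mass at most $i/k$, and $(i/k)\delta_i+(1-i/k)\delta_0\in\mathcal P$. So $Q$ is in the core, while $Q(\phi)\to2/e$ as $k\to\infty$. ∎

### A.3 Proof of Theorem 4.1

Fix $Q\in\mathcal M(\underline P)$. A class $\mathcal V\subseteq\mathcal A$ *shatters* $T\subseteq\Omega$ if it realizes every binary pattern on $T$. Define
$$Z_{\mathcal V}(\mu)=\sum_{T\text{ shattered by }\mathcal V}\mu^T,\qquad \mu^T=\prod_{z\in T}\mu(z),\qquad Z=Z_{\mathcal A}.$$
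We have $Z_{\mathcal V}\ge1$ for nonempty $\mathcal V$, and $Z_\emptyset=0$.

Pajor's lemma [13] states that the number of restrictions of a class to a finite set is at most the number of its shattered subsets. Let $\Delta$ count the restrictions of $\mathcal A$ to a Poisson sample of intensity $\mu$. That sample contains $T$ with probability at most $\mu^T$, and $n$ draws from $Q$ contain $T$ with probability at most $(nQ)^T$. Hence
$$\mathbb E\Delta\le Z(\mu),\qquad\mathbb E\Delta_n\le Z(nQ).\tag{5}$$

For a polynomial $F$ with nonnegative coefficients and $F(\mu)\ge1$,
$$\sum_z\mu(z)\frac{\partial_zF(\mu)}{F(\mu)}\le\log_2F(2\mu).\tag{6}$$
To see this, draw a monomial with probability proportional to its value, and let $D$ be its degree. The left side is $\mathbb ED$, and $2^{\mathbb ED}\le\mathbb E2^D=F(2\mu)/F(\mu)$.

The next lemma shows that rapid growth of $Z$ is already visible on a small set.

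**Lemma A.2.** *For every $\mu$, there is $B\subseteq\Omega$ with $\mu(B)\le256\log_2Z(2\mu)$ and*
$$\log Z(\mu)\le2\log Z(\mu/16)+2\log Z(\mu|_B).$$

*Proof.* For a shattered set $T$, let $F_T$ be the mixed derivative of $Z$ in the variables of $T$. Subsets of shattered sets are shattered, so $1\le F_T\le Z$. Put
$$B_T=\{z:\partial_zF_T(\mu)>F_T(\mu)/256\}.$$
By (6), $B_T$ satisfies the required mass bound.

Given a shattered set $X$, start with $T=\emptyset$. While some $z\in X\setminus T$ lies outside $B_T$, add it to $T$. Each addition divides $F_T(\mu)$ by at least $256$. At termination, $16^{|T|}\le\sqrt{Z(\mu)}$, and $X\setminus T$ is a shattered subset of $B_T$. Summing over the possible terminal sets $T$ gives
$$Z(\mu)\le\sum_T\mu^TZ(\mu|_{B_T})\le\sqrt{Z(\mu)}\;Z(\mu/16)\,\max_TZ(\mu|_{B_T}).$$
Take logarithms. ∎

**Lemma A.3.** *For all $t>0$, $\log Z(tQ)\le Cs(t)$.*

*Proof.* Let $\Lambda=\sup_{t>0}\log Z(tQ)/s(t)$. This is finite: $\log Z(tQ)\le t=s(t)$ for $t\le1$, while $Z$ is a polynomial and $s(t)\ge\sqrt t$ for $t\ge1$.

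Fix $t$ and apply Lemma A.2 to $tQ$. By (1), the resulting set satisfies $a:=tQ(B)\le740\Lambda s(t)$. Put $\theta=e^{-10}$. Proposition 3.1 gives $P\in\mathcal P$ and a decomposition into measures
$$tQ|_B=\mu_1+\mu_2,\qquad\mu_1\le10tP,\qquad|\mu_2|\le\theta a.$$
Since subsets of shattered sets are shattered, $Z(\mu_1+\mu_2)\le Z(\mu_1)e^{|\mu_2|}$.

Let $V$ be the largest size of a shattered subset of a Poisson sample. With the intensity shown as a subscript,
$$Z(\mu_1)=\mathbb E_{\mu_1}Z(\eta)\le\mathbb E_{\mu_1}\Big[\theta^{-V}\prod_z(1+\theta)^{\eta_z}\Big]=e^{\theta|\mu_1|}\,\mathbb E_{(1+\theta)\mu_1}\theta^{-V}.$$
The first equality holds because $Z$ is affine in each variable. The inequality follows from $Z(\eta)\le\theta^{-V}\prod_z(1+\theta\eta_z)$.

Setting one $\eta_z$ to zero decreases $V$ by at most one, and these decreases sum to at most $V$. For such a self-bounding function, $\log\mathbb Ee^{xV}\le(e^x-1)\mathbb EV$ [5, Theorem 6.12]. Also $\mathbb E_\mu V\le2\rho(\mu)$: keep one signed copy of each point of a largest shattered subset, and average out the other signs. Using (3), we obtain
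$$\log Z(tQ|_B)\le2\theta a+2\theta^{-1}\rho(20tP)\le2\theta a+Cs(t).$$
Since $s(t/16)\le s(t)/4$, Lemma A.2 now yields
$$\log Z(tQ)\le\big(\tfrac12+2960\,\theta\big)\Lambda s(t)+Cs(t)\le\big(\tfrac34\Lambda+C\big)s(t).$$
Taking the supremum over $t$ bounds $\Lambda$ by a universal constant. ∎

The first assertion of Theorem 4.1 follows from (5). The second follows from the classical realizable bound $\mathbb P[L_Q(\hat h)>\epsilon]\le4\,\mathbb E\Delta_{2n}\,e^{-n\epsilon/4}$ [17, Theorem 4.2]. ∎

### A.4 Proof of Theorem 4.2

We chain along nets. Each increment is confined, up to a small error, to a set of small $Q$-mass. On that set, Proposition 3.1 replaces $Q$ by a member of $\mathcal P$.

**Lemma A.4.** *For every real $m\ge1$, there are $\mathcal N_m\subseteq\mathcal A$ and $\tau_m:\mathcal A\to\mathcal N_m$ with $\log|\mathcal N_m|\le Cs(m)$ and $Q(f\ne\tau_mf)\le Cr(m)$ for all $f$.*

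*Proof.* Put $\epsilon=m^{-1}\log(2Z(mQ))$. Take a maximal family whose pairwise disagreement probabilities exceed $\epsilon$, and let $J$ be its size. Two distinct members agree on a Poisson sample of intensity $mQ$ with probability at most $e^{-m\epsilon}$. Count restrictions by summing, over the members, the reciprocal of the number of members with the same restriction. Jensen's inequality and (5) give
$$Z(mQ)\ge\frac J{1+Je^{-m\epsilon}}.$$
Hence $J\le2Z(mQ)$. Maximality and Lemma A.3 finish the proof. ∎

**Lemma A.5.** *Let $1\le m\le k$ and $\ell=1+\log(k/m)$. There is a list of at most $e^{C\ell s(m)}$ pairs $(B,v)$, with $Q(B)\le Cr(m)$ and $v:\Omega\to\{0,1\}$, such that each $f\in\mathcal N_k$ has a pair satisfying*
$$Q(\{f\ne v\}\setminus B)\le r(k).\tag{7}$$

*Proof.* We construct a random pair that works for each fixed $f$ with probability at least $e^{-C\ell s(m)}$.

*A potential.* Fix $t\ge1$ and evaluate all polynomials at $tQ$. For $\mathcal V\subseteq\mathcal A$, put $\mathcal V^{z,y}=\{f\in\mathcal V:f(z)=y\}$. If both $\mathcal V^{z,0}$ and $\mathcal V^{z,1}$ shatter $T$, then $z\notin T$ and $\mathcal V$ shatters $T\cup\{z\}$. Therefore
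$$Z_{\mathcal V^{z,0}}+Z_{\mathcal V^{z,1}}\le Z_{\mathcal V}+\partial_zZ_{\mathcal V}.$$
Let $B_{\mathcal V}=\{z:\partial_zZ_{\mathcal V}>Z_{\mathcal V}/2\}$. By (6) and Lemma A.3, $Q(B_{\mathcal V})\le C_1r(t)$ for a universal $C_1\ge1$. For each $z\notin B_{\mathcal V}$, choose a bit $v_{\mathcal V}(z)$ such that imposing the opposite bit leaves potential at most $\frac34Z_{\mathcal V}$.

*One round.* Suppose we are given a set $B_0$ with $Q(B_0)\le b$, and a tolerance $0<\epsilon\le b$. If $Q(B_0)=0$, return the empty set and any $v$. Otherwise let
$$J=\lfloor\log_{4/3}Z(tQ)\rfloor\le Cs(t).$$
Draw $J$ independent pairs $(z_i,y_i)$, with $z_i\sim Q(\cdot\mid B_0)$ and $y_i$ an independent fair bit. Let $\mathcal V_i$ consist of the members of $\mathcal A$ consistent with the first $i$ pairs. Choose $i$ uniformly from $\{0,\dots,J\}$, and return $B=B_0\cap B_{\mathcal V_i}$ and $v=v_{\mathcal V_i}$.

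Fix $f\in\mathcal A$, and put
$$D_i=\{z\in B_0\setminus B_{\mathcal V_i}:f(z)\ne v_{\mathcal V_i}(z)\}.$$
Call draw $i+1$ *good* if $z_{i+1}\in D_i$ and $y_{i+1}=f(z_{i+1})$. Whenever $Q(D_i)>\epsilon$, this has conditional probability at least $\epsilon/(2b)$. A good draw retains $f$ and multiplies the potential by at most $\frac34$. After $J$ good draws, $D_J$ is empty, since otherwise a nonempty class would have potential below one.

Thus, with probability at least $(\epsilon/2b)^J$, some $i\le J$ has $Q(D_i)\le\epsilon$. Since $J+1\le2^J$, the returned pair satisfies
$$Q\big(\{f\ne v\}\cap(B_0\setminus B)\big)\le\epsilon$$
with probability at least $(\epsilon/4b)^J$.

*Iteration.* Run rounds $j=\lfloor\log_4m\rfloor,\dots,1,0$ with
$$t_j=4^{-j}m,\qquad\epsilon_j=2^{-j-1}r(k),\qquad b_j=C_12^{j+1}r(m).$$
Start from $\Omega$, and use each output set as the next input. Round $j$ receives a set of mass at most $C_1r(t_{j+1})\le b_j$. Keep the labels that each round assigns to the points it removes, and set $v=0$ on the final set $B$. Then $Q(B)\le C_1r(m)$.

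We have $s(t_j)\le2^{-j}s(m)$ and $r(m)/r(k)\le\sqrt{k/m}$. Consequently, (7) holds for a fixed $f$ with probability at least
$$p=\exp\Big(-C\sum_{j\ge0}2^{-j}s(m)(j+\ell)\Big)\ge e^{-C\ell s(m)}.$$
By a union bound, $\lceil p^{-1}\log(2|\mathcal N_k|)\rceil$ independent copies serve all of $\mathcal N_k$ with positive probability. This number is at most $e^{C\ell s(m)}$, because $\log|\mathcal N_k|\le Cs(m)k/m$. ∎

**Lemma A.6.** *If $P\in\mathcal P$ and $t\ge k\ge1$, then $\rho(tP,\mathcal N_k)\le C\sqrt t\,G(k)$.*

*Proof.* Let $S$ be a Poisson sample of intensity $tP$. Form $S'$ by retaining each point with probability $p=k/t$. Write $d_S(f,f')$ for the number of disagreements on $S$, and put $I=\log|\mathcal N_k|$. Since $\mathbb E[e^{-d_{S'}}\mid S]\le e^{-pd_S/2}$, the variable
$$Y=\max_{f,f'\in\mathcal N_k}\big(\tfrac p2d_S(f,f')-d_{S'}(f,f')\big)\ge0$$
satisfies $\mathbb EY\le\log\mathbb Ee^Y\le2I$.

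Let $w(S)=\mathbb E_g\max_{f\in\mathcal N_k}\sum_{z_i\in S}g_if(z_i)$, with independent standard normal $g_i$. The Sudakov–Fernique inequality [19, Theorem 7.2.11] states that, for centered Gaussian processes, larger increment variances give a larger expected maximum. Given the samples, add an independent $\mathcal N(0,Y/2)$ variable to each coordinate of the process on $S'$. The comparison gives
$$\sqrt{p/2}\;w(S)\le w(S')+\sqrt{YI}.$$
Write $|g_i|=\int_0^\infty\mathbf 1\{|g_i|>x\}\,dx$. Poisson thinning, (3) and (1) yield
$$\mathbb Ew(S')\le\int_0^\infty\rho\big(k\,\mathbb P(|g|>x)\,P\big)\,dx\le2s(k)\int_0^\infty\sqrt{\mathbb P(|g|>x)}\,dx\le Cs(k).$$
Finally, $\rho(tP,\mathcal N_k)\le\sqrt{\pi/2}\,\mathbb Ew(S)$ by Jensen's inequality, and $I\le Cs(k)$. Together these give the bound $C\sqrt{t/k}\,s(k)=C\sqrt t\,G(k)$. ∎

*Proof of Theorem 4.2.* Use a Poisson sample of intensity $nQ$.

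*Step 1: the finest scale.* Let $\mathcal D=\{f-\tau_nf:f\in\mathcal A\}$ and $\mathcal D'=\{|u|:u\in\mathcal D\}$, and put $W=\max_{u\in\mathcal D'}\langle\eta,u\rangle$. Both classes have at most $\Delta^2$ restrictions to the sample. The expected maximum of $J$ Rademacher sums with squared coefficient norm at most $W$ is at most $\sqrt{2W\log J}$. By Cauchy–Schwarz, (5) and Lemma A.3, both $\rho(nQ,\mathcal D)$ and $\rho(nQ,\mathcal D')$ are therefore at most $C\sqrt{s(n)\mathbb EW}$.

Symmetrization gives $\mathbb EW\le Cs(n)+2\rho(nQ,\mathcal D')$. Hence $\mathbb EW\le Cs(n)$, and
$$\rho(nQ)\le\rho(nQ,\mathcal N_n)+Cs(n).\tag{8}$$

*Step 2: one increment.* For $1\le m\le k\le n$ and $\ell=1+\log(k/m)$, we claim that
$$\rho(nQ,\mathcal N_k)\le\rho(nQ,\mathcal N_m)+C\sqrt{n\ell}\,G(k).\tag{9}$$
Assign to each $f\in\mathcal N_k$ a pair $(B,v)$ from Lemma A.5, and write
$$f-\tau_mf=(f-v)\mathbf 1_{B^c}+\big(f\mathbf 1_B+v\mathbf 1_{B^c}-\tau_mf\big).$$
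Both summands take values in $\{-1,0,1\}$. The first is supported on a set of $Q$-mass at most $r(k)$. By Lemma A.1, it contributes at most
$$C\sqrt{nr(k)s(k)}+Cs(k)\le C\sqrt n\,G(k).$$

For the second summand, group the functions by the triple $(B,v,\tau_mf)$. The number $J$ of groups satisfies $\log J\le C\min\{\ell s(m),s(k)\}$. Let $Y_j$ be the maximum, within group $j$, of the inner product of the second summand with $\xi$. It depends only on the coordinates in $B\cup\{v\ne\tau_mf\}$, a set of $Q$-mass at most $Cr(m)$. Within a group only $f\mathbf 1_B$ varies, so $\mathbb EY_j\le\rho(nQ|_B,\mathcal N_k)$.

Apply Proposition 3.1 to $B$ with $M=\ell$. The remainder has mass $|\nu|\le Ce^{-\ell}r(m)\le Cr(k)$. Lemmas A.6 and A.1 then give
$$\mathbb EY_j\le\rho(n\ell P,\mathcal N_k)+\rho(n\nu,\mathcal N_k)\le C\sqrt{n\ell}\,G(k).$$
By Lemma A.1, maximizing over the groups adds at most
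$$C\sqrt{nr(m)\,\ell s(m)}+Cs(k)\le C\sqrt{n\ell}\,G(k).$$
This proves (9).

*Step 3: summation.* Apply (9) along $k_0=n$ and $k_i=\max\{1,ne^{-2^i}\}$ for $i\ge1$, stopping when $k_i=1$. Lemma A.1 gives $\rho(nQ,\mathcal N_1)\le C\sqrt n$. With (8), we obtain
$$\rho(nQ)\le C\sqrt n\Big(G(n)+\sum_{i\ge1}2^{i/2}G(ne^{-2^i})\Big).$$
The density of $g^2$ is $e^{-x/2}/\sqrt{2\pi x}$, so
$$\sqrt n\,r^\sharp(n)=\int_0^\infty\frac{G(ne^{-x})}{\sqrt{2\pi x}}\,dx.\tag{10}$$
The integral over $[2^{i-1},2^i]$ is at least $c\,2^{i/2}G(ne^{-2^i})$. Also $r^\sharp(n)\ge r(n)$. Hence
$$\rho(nQ)\le Cn\,r^\sharp(n).\tag{11}$$
Now (4) bounds $R_{n,Q}$. The risk statement follows because, with probability at least $1-\delta$, the excess risk of ERM is at most $4R_{n,Q}+\sqrt{2\log(2/\delta)/n}$ [12, Theorem 9]. ∎

### A.5 Proof of Theorem 4.3

All our lower bounds use the following construction. Take finitely many triples $(q_j,d_j,a_j)$, where $d_j$ is a positive integer, $0<a_j\le1$, and
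$$0<q_j\le\tfrac14,\qquad\sum_{i:\,q_i\le q_j}q_i\le4q_j.\tag{12}$$
Let $\mathcal X$ consist of a point $0$ and disjoint blocks $X_j$ of size $d_j$. Put $\mathcal Y=\{0,1\}$ and $o=(0,0)$. The class $\mathcal H$ contains all classifiers with $h(0)=0$. An error costs $a_j$ on $X_j$, and one at $0$. Unless stated otherwise, $a_j=1$.

Let $\mathcal P$ be the hull of $\delta_o$ and the distributions
$$P_z=4q_j\delta_z+(1-4q_j)\delta_o,\qquad z\in X_j\times\mathcal Y.$$
Let $\mathcal Q$ contain the distributions that give mass $q_j/d_j$ to $\{x\}\times\mathcal Y$ for each $x\in X_j$, and the remaining mass to $o$.

**Lemma A.7.** *We have $\mathcal Q\subseteq\mathcal M(\underline P)$. For every $P\in\mathcal P$ and every set $I$ of indices,*
$$R_{m,P}\le2\max_{j\in I}a_jq_j+\Big(\frac1m\sum_{j\notin I}a_j^2d_jq_j\Big)^{1/2},\tag{13}$$
*where an empty maximum is zero. Moreover,*
$$\mathcal E_n(\mathcal Q)\ge\frac1{16}\sum_ja_j\min\Big\{q_j,\sqrt{d_jq_j/n}\Big\}.\tag{14}$$

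*Proof.* An event containing $o$ has upper probability one. For any other event $A$ of positive $Q$-mass, choose $z\in A\cap(X_j\times\mathcal Y)$ with $q_j$ largest. By (12), $Q(A)\le4q_j=P_z(A)$.

For $P\in\mathcal P$, the masses $p_j=P(X_j\times\mathcal Y)$ satisfy $\sum_jp_j/q_j\le4$. The identity $\mathbf 1\{h(x)\ne y\}=y+(1-2y)h(x)$ allows the labels to be absorbed into the signs. Maximizing separately at each input gives the positive part of a symmetric signed count. Bounding its mean by first and second moments yields
$$R_{m,P}\le\frac12\sum_ja_j\min\Big\{p_j,\sqrt{d_jp_j/m}\Big\}.$$
Use the first term on $I$, and Cauchy–Schwarz off $I$, to obtain (13).

For (14), we use Assouad's argument. At each input $x\ne0$ of mass $q$, set $Q(y=1\mid x)=(1\pm\gamma)/2$, where $\gamma=\frac14\min\{1,(nq)^{-1/2}\}$. Choose these signs independently and uniformly. Two sample laws that differ only in this sign have Kullback–Leibler divergence
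$$nq\gamma\log\frac{1+\gamma}{1-\gamma}\le3nq\gamma^2\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $\frac12$. Every learner therefore predicts the less likely label at $x$ with probability at least $\frac14$. If $x\in X_j$, this costs excess risk $a_jq\gamma$. Sum over the inputs. ∎

*Proof of Theorem 4.3.* First fix $n$. For $0\le j\le J=\lfloor\log_4n\rfloor$, put $m_j=n4^{-j}$ and $G_j=G(m_j)$. Set $G_{J+1}=0$ and
$$w_j=\sum_{i=j}^J\frac{G_i-G_{i+1}}{\sqrt{i+1}}>0.$$
Minkowski's inequality and summation by parts give, respectively,
$$\sum_{i\ge j}w_i^2\le G_j^2,\qquad\sum_jw_j\ge\frac12\sum_{j=0}^J\frac{G_j}{\sqrt{j+1}}\ge c\sqrt n\,r^\sharp(n).$$
The last inequality follows from (10). The scales below $1$ contribute only $C/\sqrt{J+1}$, since $G(t)=\sqrt t$ there.

Keep an index $j$ if $2^{j/2}w_j\ge2^{i/2}w_i$ for all $i\le j$. A discarded index $j$ satisfies $w_j\le2^{(i-j)/2}w_i$, where $i$ is the preceding kept index. The kept indices therefore carry at least a quarter of $\sum_jw_j$. For these indices, put
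$$\kappa=\tfrac1{25},\qquad q_j=\kappa w_j/\sqrt{m_j},\qquad d_j=\lceil m_jq_j\rceil.$$
Then $q_j\le\kappa r(m_j)$, and $q_i\le2^{(i-j)/2}q_j$ for $i<j$. Thus (12) holds, and (14) gives
$$\mathcal E_n(\mathcal Q)\ge\frac{\kappa}{16\sqrt n}\sum_{j\text{ kept}}w_j\ge c\,r^\sharp(n).$$
Apply (13) with $I=\{j:m_j>m\}$. Since $d_jq_j\le\kappa^2w_j^2+q_j$ and $\sum_jq_j\le4\kappa$,
$$R_{m,P}\le(3\kappa+2\sqrt\kappa)\,r(m).\tag{15}$$

It remains to combine these examples $(\mathcal P_n,\mathcal H_n)$. Place them on input spaces that share only $0$, and extend each classifier by zero. Let $\mathcal H=\bigcup_n\mathcal H_n$, and let $\mathcal P$ be the closed convex hull of $\bigcup_n\mathcal P_n$. All the lower bounds persist.

By continuity, it suffices to check the rate for a finite mixture $P=\sum_n\beta_nP_n$ with $P_n\in\mathcal P_n$. Put $Y_n=\max_{h\in\mathcal H_n}\sum_{i\le m}\sigma_ih(x_i)$. Since $\beta_nP_n+(1-\beta_n)\delta_o\in\mathcal P_n$, the right side of (15) bounds $\mathbb EY_n/m$. Deleting an observation changes $Y_n$ by at most one, and only if it lies in a block of the $n$th example. The Efron–Stein inequality therefore gives $\operatorname{Var}Y_n\le4\kappa\beta_nm$. Consequently,
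$$mR_{m,P}\le\max_n\mathbb EY_n+\Big(\sum_n\operatorname{Var}Y_n\Big)^{1/2}\le(3\kappa+4\sqrt\kappa)\,m\,r(m)\le m\,r(m).$$
So $(\mathcal P,\mathcal H)$ has rate $r$. ∎

### A.6 Proofs of Corollaries 4.4 and 4.5

Monotonicity gives $r^\sharp(n)\ge r(n)$. With $x=\sqrt{2\log(1/r(n))}$,
$$r^\sharp(n)\le\mathbb E\min\{1,r(n)e^{g^2/2}\}=\sqrt{2/\pi}\;x\,r(n)+\mathbb P(|g|>x).$$
The last term is at most $e^{-x^2/2}=r(n)$. For $r(t)=\min\{1,\sqrt{d/t}\}$ and $n\ge d$, the displayed inequality is an equality. For $\alpha<\frac12$, use $\mathbb Ee^{\alpha g^2}=(1-2\alpha)^{-1/2}$. This proves Corollary 4.4.

In Corollary 4.5, $Q$ belongs to the core by convexity, and the empirical risk of each $h$ has mean $L_Q(h)$. Symmetrization and (4) bound the expected excess risk by $4\rho(nQ)/n$. Apply (11). ∎

### A.7 Proof of Theorem 4.6

**Upper bound.** The factor $\sqrt{\log n}$ follows from Theorem 4.2 and Corollary 4.4, since $r(n)\ge n^{-1/2}$.

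For the other two factors, suppose that $Q\le MP+\nu$ with $P\in\mathcal P$, $M\ge1$ and $\rho(n\nu)\le C\sqrt n$. Then (4), (8) and Lemma A.6 give
$$R_{n,Q}\le C\sqrt M\,r(n).\tag{16}$$
Let $P_1,\dots,P_N$ generate $\mathcal P$. Since $Q\le\sum_iP_i$, we may take $M=N$ and $\nu=0$.

To obtain $M\le C\log(N\log n)$, put $W_z=\min\{\sqrt n,Q(z)^{-1/2}\}$. Let $0\le\phi\le W$ and $u=\max_iP_i(\phi)$. Set $t_0=N^2$ and $t_{j+1}=t_j^{3/2}$, and decompose
$$\phi=\min\{\phi,t_0\}+\sum_{j\ge0}\phi_j,\qquad\phi_j=\min\{\phi,t_{j+1}\}-\min\{\phi,t_j\}.$$
As in Proposition 3.1, $Q(\min\{\phi,t_0\})\le1+u\log t_0$.

For each $j$, maximize $Q(\psi)$ over functions $0\le\psi\le1$ supported on $\{\phi>t_j\}$, subject to the $N$ constraints $P_i(\psi)\le u/t_{j+1}$. The function $\phi_j/t_{j+1}$ is feasible. An optimal vertex has at most $N$ fractional coordinates, each at a point of $Q$-mass below $t_j^{-2}$. The event $\{\psi=1\}$ has $Q$-mass at most $u/t_{j+1}$, because $Q$ is in the core. Hence
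$$Q(\phi_j)\le u+Nt_{j+1}t_j^{-2}=u+N^{1-(3/2)^j}\le u+2^{-j/2}.$$

Only layers with $t_j<\sqrt n$ are nonzero. It follows that $Q(\phi)\le M_0u+5$, where $1\le M_0\le C\log(N\log n)$. By the minimax theorem, some $P\in\mathcal P$ satisfies
$$\sum_zW_z\big(Q(z)-M_0P(z)\big)_+\le5.$$
Let $F=\{z:Q(z)>2M_0P(z)\}$. Then $Q\le2M_0P+Q|_F$, and (2) gives
$$\rho(nQ|_F)\le\sqrt n\sum_{z\in F}W_zQ(z)\le10\sqrt n.$$
Now apply (16).

**Lower bound.** Use Lemma A.7 with $J$ blocks, where $d_1=1$, $d_{j+1}\ge2d_j$ and $q_j=1/(4Jd_j)$. By (13) with $I=\emptyset$, the pair has rate $\min\{1,t^{-1/2}\}$. If $n\ge4Jd_J^2$, then (14) gives $\mathcal E_n(\mathcal Q)\ge\frac1{32}\sqrt{J/n}$. We make two choices of block sizes.

First, take $d_j=2^{j-1}$. There are $2^{J+1}-1$ generators. For $N\ge3$, we can therefore take $J\ge c\min\{\log N,\log n\}$.

Second, take $d_{j+1}=2d_j^2$. Replace $\mathcal P$ by the smaller hull of $\delta_o,P^1,\dots,P^J$, where $P^j$ is the average of the $P_z$ over $z\in X_j\times\mathcal Y$. Its core still contains $\mathcal Q$. Indeed, suppose that $o\notin A$, that $j$ is the first block met by $A$, and that $A$ contains $b\ge1$ points of $X_j\times\mathcal Y$. Then
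$$Q(A)\le\frac{bq_j}{d_j}+2q_{j+1}=\frac{(b+1)q_j}{d_j}\le\frac{2bq_j}{d_j}=P^j(A).$$
There are $J+1$ generators, and $2d_J=2^{2^{J-1}}$. Thus we can take $J\ge c\min\{N,\log(2\log n)\}$.

The better of the two choices has $J\ge c\,\Gamma(N,n)$. ∎

### A.8 Proofs of Theorem 4.7 and Corollary 4.8

Round a finite subclass of $\mathcal A$ to a grid of mesh $\epsilon$. This changes $R_{n,Q}$ by at most $\epsilon$ and $\rho(\mu)$ by at most $\epsilon|\mu|$, and permits the reduction to a finite space. Apply Proposition 3.1 with $B=\Omega$ and $M=\lambda$, use (2)–(4), and let $\epsilon\to0$. We obtain
$$R_{n,Q}\le4\lambda\,r(\lambda n)+2e^{-\lambda}\le6\lambda\,r(\lambda n),$$
since $e^{-\lambda}\le r(n)\le\lambda\,r(\lambda n)$.

If $r(n)>\frac14$, the lower bound follows from Theorem 4.3. Otherwise put $J=\lfloor\log_2(1/r(n))\rfloor$ and $u=r(\lambda n)/2$. Apply Lemma A.7 with
$$q_j=2^{-j},\qquad d_j=\lceil nq_j\rceil,\qquad a_j=u/q_j\qquad(2\le j\le J).$$
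Since $q_j\ge r(n)\ge n^{-1/2}$, we have $a_j\le1$ and $d_j\le2nq_j$. Also $c\lambda\le J-1\le2\lambda$. Taking $I$ full and then empty in (13) gives
$$R_{m,P}\le r(\lambda n)\min\{1,\sqrt{\lambda n/m}\}\le r(m).$$
By (14), $\mathcal E_n(\mathcal Q)\ge(J-1)u/16\ge c\lambda\,r(\lambda n)$. This proves Theorem 4.7.

For Corollary 4.8, suppose that $b_m=\sup_{P\in\mathcal P}R_{m,P}$ tends to zero. Replace $b_1$ by $1$, and define
$$r(t)=\sup_{m\ge1}b_m\min\{1,\sqrt{m/t}\}.$$
This is a rate for $(\mathcal P,\mathcal H)$, and it tends to zero. Theorem 4.7 bounds the complexity over the common core by $6r(n)\log(e/r(n))$, which also tends to zero. That core contains the other credal set. ∎
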